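# Attack Prevention by Amnesty: The Minimax Cost of Collective Punishment in Large Spectrum Sensing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative spectrum sensing is exposed to rational attackers who overhear the honest reports, fake a busy channel, and use it themselves. Punishing all secondary users (SUs) for the resulting collisions deters them, but the punishment that Duan et al. derived for this purpose is exponential in the number $N$ of SUs. We determine what protection costs when fines are collective, and when both the fines and the discounted horizon $T$ are subexponential in $N$. We assume one coalition of unknown membership, identical sensors, independent slots, and a collision penalty that grows exponentially at less than the Stein rate.

Any mechanism that makes honest behavior optimal for every coalition then loses a constant fraction of the throughput. We propose an amnesty mechanism, under which large coalitions prefer to declare themselves. Suppose that $N,T\to\infty$ and $\omega(\ln NT)$ SUs are honest. An honest SU's *total* discounted loss is then at most $P_m/(1-P_f-P_m)+o(1)$ times its share of *one* slot, where $P_f$ and $P_m$ are a sensor's false alarm and missed detection probabilities. This constant is optimal when the honest fraction may be arbitrarily small. If only one SU is guaranteed to be honest, the same limit holds for $T=o(N^2/\ln^4N)$, and the minimax loss diverges for $T/N^2\to\infty$.

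## I. Introduction

In a cognitive radio network (CRN), secondary users (SUs) may use a licensed channel while its primary user (PU) is silent. A single sensor cannot tell reliably when this is so. The SUs therefore send their sensing results to a fusion center, which decides for all of them. This creates an opportunity for theft: a group of SUs can report that an idle channel is busy, let the others back off, and transmit alone.

Duan, Min, Huang and Shin [1] studied a strong form of this threat. Their attackers maximize a joint reward, overhear every honest report, may disobey the fusion center, and may include all SUs but one. The fusion center cannot single them out, so it must punish everyone equally. Duan et al. prevent attacks by punishing collisions that follow a "busy" announcement.

Well-informed attackers almost never collide, however, so this punishment must be exponential in the number $N$ of SUs. With eleven SUs, 8% sensing errors and idle probability 0.6, the direct punishment in [1] exceeds $6\times10^{11}$ times the value of a slot. The threshold discount factor for the indirect punishment is exponentially close to one.

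This paper asks how well honest SUs can be protected without such punishments. We find the exact limit for large networks, and the mechanism that attains it does not ask attackers to behave like honest SUs. It charges a small entry fee and reduces the fee when a coalition declares its members. Two facts make this work. Only a very large coalition can fake several busy slots undetected. Such a coalition also gains little from theft, since it already receives most of every shared slot. A small rebate therefore buys its declaration, after which it has too few hidden members to fake anything.

Our results are listed below and in Table I. They hold under assumptions **A1**–**A4** of Section II, with fines and horizon $T$ subexponential in $N$. Losses are measured in *shares*, a share being one SU's part of one idle slot. For binary sensors, $q=P_m/(1-P_f)$.

- *The cost of keeping attackers honest:* Section IV shows that a mechanism which makes honest behavior optimal for every coalition loses $\Omega(T)$ shares, even when no attacker is present.
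- *An amnesty with constant loss:* Section V gives a mechanism that loses at most $q/(1-q)+o(1)$ shares as $N,T\to\infty$, provided $\omega(\ln NT)$ SUs are honest. Its fine never exceeds twice the value of a slot. A variant makes theft negligible and tolerates arbitrarily correlated PU traffic.
- *Optimality:* Section VI proves that the constants of both variants are best possible when the honest fraction may be arbitrarily small.
- *A single honest SU:* Sections V and VI show that one honest SU suffices for constant loss up to horizon $N^2$ and no further, ignoring logarithmic factors.

**Table I. Total loss of an honest SU as $N,T\to\infty$**

| Requirement on the mechanism | Honest SUs guaranteed | Minimax loss in shares |
|---|---|---|
| Honest behavior is optimal | at most $qN/2$ | $\Omega(T)$ |
| Theft vanishes | $\omega(\ln NT)$ and $o(N)$ | tends to $\sum_{j\ge1}q^j/(1-q^j)$ |
| None | $\omega(\ln NT)$ and $o(N)$ | tends to $q/(1-q)$ |
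| None | one | between $\Omega(1+\sqrt T/N)$ and $O(1+\sqrt T\ln^2(NT)/N)$ |

### A. Related Work

Marano et al. [3] and Kailkhura et al. [4] determined the fraction of Byzantine sensors that blinds a fusion center. Our one-slot forgery uses their idea of completing the honest distribution to a misleading mixture. The closest work on rational attackers is [1] and its continuation by Wang et al. [2], who use a principal-agent model to obtain moderate punishments. Jurca and Faltings [5] designed collusion-resistant reporting schemes with individual payments, which are unavailable here.

Rewarding confession is an established idea. Kaplow and Shavell [6] analyzed self-reporting in law enforcement. Leniency programs [7], [8] break a cartel by tempting one member to defect, whereas our coalition always acts as one. Chen and Micali [9] designed auctions in which coalitions reveal themselves. Since a coalition can imitate only smaller ones, our screening problem is one of partially verifiable information in the sense of Green and Laffont [10].

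We also borrow three techniques. The recursion in Theorem 1 follows the inefficiency arguments for repeated partnerships [11], [12]. The quota in Section V follows the idea of linking decisions [13]. The second alarm test is a submatrix scan, as in [14].

This paper adds three things to that work. It optimizes over all history-dependent collective mechanisms of Section II, against the coalition's best response. It computes the limiting optimal loss. Finally, it shows that the notion of attack prevention in [1] costs a factor of order $T$ more than the optimum once exponential punishments are excluded.

## II. Preliminary

### A. CRN Model and Assumptions

The set $\mathcal N$ of $N\ge2$ SUs consists of a set $\mathcal H$ of $H\ge1$ honest SUs and a coalition of $M=N-H\ge0$ attackers. The attackers know $\mathcal H$ and the fusion center does not. Honest SUs are not strategic. Slots $t=0,1,\dots$ are discounted by $\delta\in(0,1)$, and $T=1/(1-\delta)$ is the *horizon*.

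- **A1.** Given the channel states, the sensing results $D_i$ are independent across SUs and slots. Their law is $P_0$ in an idle slot and $P_1$ in a busy slot. These are distinct distributions with full support on a finite set.
- **A2.** Slots are idle independently with probability $P_I\in(0,1)$.
- **A3.** An idle slot has total value 1, divided equally among the SUs that transmit.

Define
$$q=\min_x\frac{P_1(x)}{P_0(x)}\in(0,1),\qquad L^*=\frac q{1-q},\qquad L^\circ=\sum_{j\ge1}\frac{q^j}{1-q^j},$$
and label a minimizing result $0$. For the binary sensors of [1] with $P_f+P_m<1$,
$$q=\frac{P_m}{1-P_f},\qquad L^*=\frac{P_m}{1-P_f-P_m}.$$

### B. Spectrum Sensing and Access Model

Each slot has two phases.

- Phase I (*Sensing*): Honest SUs report their results. The attackers pool their own results, overhear the honest reports, and report whatever they like. The fusion center announces $\mathtt{go}$ or $\mathtt{wait}$.
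- Phase II (*Access*): After $\mathtt{go}$, all SUs transmit. (Abstaining would lower the attackers' reward without changing anything the fusion center sees.) After $\mathtt{wait}$, only the attackers may transmit. The fusion center notices such a transmission only if it collides with the PU.

An idle slot in which the attackers transmit after $\mathtt{wait}$ is *stolen*. At the end of each slot, the fusion center may charge a fine, which must be the same for every SU.

A *mechanism* is a randomized rule, fixed in advance, that chooses announcements and fines from the public history. It has finitely many possible choices at each history. It may let SUs send extra messages from a finite alphabet, although honest SUs send none. It may also *terminate* collaborative sensing between two slots, after which no SU sends anything. *Honest behavior* means reporting truthfully, sending no extra message, and obeying the announcement.

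### C. Collision Penalty and Loss

As in [1], a collision costs every SU a penalty $C_p$. Let $\mathsf D$ be the Kullback–Leibler divergence $D(P_0\|P_1)$.

- **A4.** $C_p=e^{NE}$ for a fixed $E\in(0,\mathsf D)$.

Thus the PU demands the exponential reliability that collaboration can provide. For $E>\mathsf D$, even an honest network earns a vanishing reward, by the converse to Stein's lemma. The range of $C_p$ in which [1] shows the OR-rule to be optimal has this property as $N$ grows, and we do not treat it.

A mechanism has *cap* $C_b\ge2$ if two conditions hold.

1. Every fine lies in $[0,C_b]$.
2. After every history, if the next slot is busy and all SUs behave honestly in it, then $\mathtt{go}$ has probability at most $C_b/C_p$.

The second condition stops the fusion center from imposing larger punishments by deliberately interfering with the PU.

We now measure rewards in shares, multiplying them by $N$. A collision costs $c=NC_p$, and the fine $f_t$ is at most $NC_b$. Define the *waste* and the *theft* of slot $t$ by
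$$x_t=\mathbf 1\{\text{idle and unused}\}+c\,\mathbf 1\{\text{collision}\}+f_t,\qquad s_t=\mathbf 1\{\text{stolen}\}.$$
Put $X=\mathbb E\sum_t\delta^tx_t$ and $S=\mathbb E\sum_t\delta^ts_t$. A stolen slot gives each attacker $N/M=1+g$ shares, where $g=H/M$. The long-term rewards are therefore
$$P_IT-X-S\ \text{ for an honest SU},\qquad P_IT-X+gS\ \text{ for an attacker}.\tag{1}$$

A *best response* of the coalition minimizes $X-gS$. One exists because choices are finite and rewards are bounded and discounted. The *loss* is $X+S$ under a best response. It compares an honest SU with one in a network that has perfect sensing and no attackers. Our upper bounds hold for every best response, and our lower bounds hold however ties are broken.

The parameters $P_0,P_1,P_I,E$ are fixed, and all constants may depend on them. Note that a condition $\ln(NT)\le\gamma N$ with small $\gamma$ also forces $N$ to be large.

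## III. Decision Fusion Rule

Call a vector of results or reports *clear* if
$$\sum_{i\in\mathcal N}\ln\frac{P_0(D_i)}{P_1(D_i)}\ge\frac{N(E+\mathsf D)}2.$$
For binary sensors this is an $n$-out-of-$N$ rule.

**Lemma 1.** *There is $\gamma_1>0$ such that, for large $N$,*
$$P_0^N(\text{not clear})+c\,P_1^N(\text{clear})\le e^{-\gamma_1N}.$$

*Proof.* Under $P_0$ the summands are bounded and have mean $\mathsf D$, so Hoeffding's inequality bounds the first term. On clear vectors, $P_1^N\le e^{-N(E+\mathsf D)/2}P_0^N$. The second term is therefore at most $Ne^{-N(\mathsf D-E)/2}$. ∎

The attackers see all results, so they too know the state with this accuracy.

## IV. Attackers' Behaviors: Forging Busy Slots

### A. Imitating a smaller coalition

By the definition of $q$, the function $Q=(P_1-qP_0)/(1-q)$ is a probability distribution, and
$$qP_0+(1-q)Q=P_1.\tag{2}$$
Suppose each SU is honest with probability $q$ and the attackers draw their reports from $Q$. An idle slot then looks exactly like a busy one. We need to combine this attack with the arbitrary strategy of a smaller coalition.

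Fix a mechanism with cap $C_b$. For each $\mathcal H\subseteq\mathcal N$, let $\sigma_{\mathcal H}$ be a best response if $\mathcal H$ is nonempty and proper, and honest behavior otherwise. Let $X_{\mathcal H}$ and $S_{\mathcal H}$ be its waste and theft.

After any history, honest behavior has expected waste at most $B=1+2NC_b$ per slot. A coalition can always switch to it, and $gS\le NT$. Hence, at the start of any slot reached with positive probability,
$$\text{the continuation waste of }\sigma_{\mathcal H}\text{ is at most }\bar X:=(B+N)T.\tag{3}$$

After termination the announcements are independent of the state. Each slot then has $\mathbb E(x_t+s_t)\ge P_I(1-C_b/C_p)$. If $C_b\le C_p/2$, it follows that under $\sigma_{\mathcal H}$,
$$\Pr(\text{termination before slot }n)\le\frac{2(X_{\mathcal H}+S_{\mathcal H})}{P_I\delta^nT}.\tag{4}$$

Let $\mathcal H\subseteq\mathcal H'$ and $n\le T$. A *forgery* is a randomized rule that selects some idle slots $t<n$ before termination, using the past play and the states up to $t$. In a selected slot it replaces the state by "busy" and redraws the results of the SUs outside $\mathcal H$.

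The *virtual play* is the play of $\sigma_{\mathcal H'}$, with honest set $\mathcal H'$, on this altered sequence of states and results. Let $X^v$ and $S^v$ be its waste and theft. Let $\Phi$ be the expected discounted number of forged slots.

**Proposition 1.** *There are $\gamma,\gamma_2>0$ such that, if $\ln(NTC_b)\le\gamma N$ and $\mathcal H$ is nonempty and proper, every forgery satisfies*
$$X_{\mathcal H}-gS_{\mathcal H}\le X^v-g(S^v+\Phi)+e^{-\gamma_2N}(1+X^v),$$
*where $g=H/(N-H)$.*

The proof is in Appendix A. It shows that the larger coalition can stage the virtual play and also steal the forged slots.

### B. The cost of making honest behavior optimal

**Theorem 1.** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds when $\ln(NTC_b)\le\gamma N$. Suppose a mechanism with cap $C_b$ makes honest behavior a best response for every coalition with $H\ge qN/2$. Then its loss without attackers is at least*
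$$\big(\min\{P_I,\ (1-P_I)L^*\}-\varepsilon\big)\,T.$$

*Proof.* Consider a history, ending between two slots, that honest play reaches with positive probability. Let $Y\le BT$ be its continuation waste, and let $Y_*$ be the infimum of $Y$ over such histories. If sensing has been terminated, then $Y\ge(P_I-\varepsilon)T$.

Otherwise, let $Y_0$ and $Y_1$ be the continuation wastes given that the next slot is idle or busy. Then
$$Y=P_IY_0+(1-P_I)Y_1,\qquad Y_0\ge\delta Y_*.$$
Honest behavior remains a best response in the continuation mechanism, so we may apply Proposition 1 there with $\mathcal H'=\mathcal N$ and $n=1$. Put each SU in $\mathcal H$ independently with probability $q$. Forge the slot whenever it is idle, drawing the attackers' results from $Q$. Then $\Phi=P_I$, and by (2) the average of $X^v$ over $\mathcal H$ is $Y_1$.

Except with exponentially small probability, $qN/2\le H<N$ and $g\ge L^*-\varepsilon/2$. Also $Y_1\le BT/(1-P_I)$. For small $\gamma$, averaging Proposition 1 therefore gives
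$$Y\le Y_1-(L^*-\varepsilon)P_I.$$
Since $Y_1-Y=P_I(Y_1-Y_0)$, we have $Y_1-Y_0\ge L^*-\varepsilon$. Hence
$$Y=Y_0+(1-P_I)(Y_1-Y_0)\ge\delta Y_*+(1-P_I)L^*-\varepsilon.$$
Taking the infimum over both kinds of history and solving for $Y_*$ proves the theorem. ∎

When the second term attains the minimum, this is a cost of about $L^*$ shares for every busy slot. The next section pays that amount only once.

## V. Attack-Prevention Mechanism: An Amnesty

Fix $\eta\in(0,1]$ with $r=(1+\eta)q<1$. Write $p_0=P_0(0)$, $p_1=P_1(0)=qp_0$ and $\Delta=(p_0-p_1)/2$. Let
$$\kappa(d)=\sum_{l=0}^{d-1}r^{-l},\qquad\kappa(0)=0.$$
Choose an integer $K\ge1$ such that
$$\Delta^{-2}\big(1+(d+1)\ln(1/r)\big)\le\kappa(d)\quad\text{for all }d\ge K.\tag{5}$$
Finally, put $\ell=\ln(NT)$, $\bar T=\lceil10T\ell\rceil$ and $H_0=K_1\ell$, where $K_1$ is a large constant.

The *amnesty mechanism* has three parts.

- *Declaration:* Before sensing in slot 0, any SU may declare itself an attacker. Let $\mathcal U\supseteq\mathcal H$ be the set of the other SUs, and let $u=|\mathcal U|$. The *declared class* is the integer $i\ge0$ with $r^{i+1}<u/N\le r^i$. It fixes an entry fee $F_i$, charged to every SU in slot 0, and an allowance $W_i$:
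$$F_i=(1+\eta)\sum_{l>i}r^l,\qquad W_i=F_0-F_i.$$
- *Access:* If the $N$ reports are not clear, the slot is *flagged* and the announcement is $\mathtt{wait}$. If they are clear, the announcement is $\mathtt{go}$, except that with probability $W_i/(P_IT)$ it is $\mathtt{wait}$. In that case the slot is *granted* to the attackers.
- *Alarm:* If $u\ge H_0$, then in each slot $t<\bar T$ the fusion center examines the slots flagged up to and including $t$. It raises an alarm in either of the following cases.
  1. For some $k$ flagged slots, with $1\le k\le K$, more than $(1+\eta/2)p_1^ku$ members of $\mathcal U$ reported 0 in all of them.
  2. For some $a\ge H_0$ members of $\mathcal U$ and some $\lceil\Delta^{-2}\ln(eu/a)\rceil$ flagged slots, at least a fraction $p_1+\Delta$ of the corresponding reports are 0.

  From the slot of the alarm onward, every SU pays $N$ shares per slot.

We also use two modifications. The *strict* amnesty grants nothing, and sets
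$$F_i=(1+\eta)\sum_{l>i}\frac{r^l}{1-r^l},\qquad W_i=0.$$
The *quota* is intended for networks that may have fewer than $H_0$ honest SUs. Let $b_s$ indicate that slot $s$ is flagged. In each slot $t<\bar T$, the quota adds the fine
$$\frac\phi T\Big(z+\sum_{s\le t}(b_s-1+P_I)\Big)^+,\qquad\phi=\frac{4H_0}N,\quad z=\sqrt{10\bar T\ell}.$$

Define the *true class* $j$ by $r^{j+1}<H/N\le r^j$. Every declaration has class $i\le j$. The next lemma bounds what a coalition can take by concealing members.

**Lemma 2.** *Let $K_1$ be large, $\gamma$ small, $\ell\le\gamma N$ and $H\ge H_0$. Given any sequence of states, there is an event of probability $1-O((NT)^{-10})$, determined by the sensing results, on which the following hold.*

1. *If $\mathcal U=\mathcal H$ and all reports are truthful, there is no alarm.*
2. *For any declaration of class $i$ and any reports, at most $\kappa(j-i)$ idle slots $t<\bar T$ are flagged before the slot of an alarm.*

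The proof is in Appendix B.

**Theorem 2.** *For every $\varepsilon>0$ there are constants $\eta,K_1,K_2,\gamma>0$ such that the following hold for every best response whenever $\ln(NT)\le\gamma N$. In each case the mechanism has cap $C_b=2$.*

*(a) If $T\ge K_2$ and $H\ge K_1\ln(NT)$, then under the amnesty the declared class is the true class, and the loss is at most $L^*+\varepsilon$.*

*(b) If $T\ge K_2$, then for every $H\ge1$ the amnesty with quota has loss at most*
$$L^*+\varepsilon+K_2\frac{\sqrt T\,\ln^2(NT)}N.$$

*(c) If $H\ge K_1\ln(NT)$, then the strict amnesty has loss at most $L^\circ+\varepsilon$ and theft $S\le\varepsilon$. This part holds without **A2**, for any exogenous process of channel states.*

The proof is in Appendix C. Part (c) gives a guarantee for correlated PU traffic, a case left open in [1].

**Observation 1.** *Under the amnesty, $F_i+W_i=F_0$ in every class.*

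A fuller declaration exchanges part of the fee for an equal amount of granted spectrum. This exchange is neutral for an honest SU, while the coalition gains from both sides of it. The strict amnesty can reward a declaration only through the fee, so it needs a larger one.

## VI. Optimality of the Amnesty

**Theorem 3.** *For every $\varepsilon>0$ there are $\alpha,\gamma,T_0>0$ such that the following hold for every mechanism with cap $C_b$, provided $T\ge T_0$ and $\ln(NTC_b)\le\gamma N$.*

*(a) For some honest set with $H\ge\alpha N$, the loss is at least $L^*-\varepsilon$.*

*(b) If $S_{\mathcal H}\le\alpha$ for all honest sets with $H\ge\alpha N$, then the loss without attackers is at least $L^\circ-\varepsilon$.*

The proof is in Appendix D. It considers nested coalitions that leave honest fractions $1,q,q^2,\dots$. Each can imitate the best response of the previous one and steal one more slot. The mechanism must concede all these gains, and together they cost an honest SU $q+q^2+\dots=L^*$.

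The term in Theorem 2(b) that depends on $T$ is also necessary, up to logarithmic factors.

**Theorem 4.** *There are $a_0,\gamma,T_0>0$ such that, if $T\ge T_0$ and $\ln(NTC_b)\le\gamma N$, every mechanism with cap $C_b$ has loss at least $a_0\sqrt T/N$ either without attackers or with $N-1$ attackers.*

The proof is in Appendix E.

Let $L_{\rm opt}(H_{\min})$ be the infimum, over mechanisms with cap $C_b$, of the largest loss over honest sets with $H\ge H_{\min}$. Theorems 2–4 immediately give our main result.

**Corollary 1.** *Assume **A1**–**A4**. Let $N,T\to\infty$ with $C_b\ge2$ and $\ln(TC_b)=o(N)$.*

*(a) If $H_{\min}/\ln(NT)\to\infty$ and $H_{\min}/N\to0$, then $L_{\rm opt}(H_{\min})\to L^*$. If the theft must also vanish uniformly over coalitions, the optimal limit is $L^\circ$.*

*(b) If $T=o(N^2/\ln^4N)$, then $L_{\rm opt}(1)\to L^*$. If $T/N^2\to\infty$, then $L_{\rm opt}(1)\to\infty$.*

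**Observation 2** (*Impact of sensing quality*). *The limit is $L^*=1/(e^{D_\infty}-1)$, where $D_\infty=\max_x\ln(P_0(x)/P_1(x))$ is the Rényi divergence of order infinity.*

For $P_f=P_m=0.08$, the values used in [1], we get $L^*=2/21\approx0.095$ and $L^\circ\approx0.104$. In the limit, protection over the entire horizon costs an honest SU about a tenth of its share of one slot.

**Observation 3** (*Impact of the punishment size*). *The limit does not depend on $C_b$, $P_I$ or $E$.*

In particular, raising the cap from 2 to any subexponential level gains nothing asymptotically.

## VII. Conclusions and Future Work

We determined the limiting cost of protecting a large sensing network against one overhearing coalition by subexponential collective punishment. Under **A1**–**A4**, making honest behavior optimal costs an amount proportional to the horizon. With $\omega(\ln NT)$ honest SUs, inviting attackers to declare themselves reduces the cost to $q/(1-q)$ shares. This is optimal when the honest fraction may be arbitrarily small.

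Several questions remain.

- First, the results are asymptotic and their constants are not optimized. They give no guarantee for a network of a dozen SUs.
- Second, an exhaustive search for the second alarm test takes time $\bar T^{O(\ln N)}$. We do not know whether a polynomial-time mechanism attains the same limit throughout the range of Corollary 1.
- Finally, several competing coalitions, strategic honest SUs, or unequal transmission rates would each require a new analysis.

## Appendix

### A. Proof of Proposition 1

Write $\sigma'=\sigma_{\mathcal H'}$. The coalition $\mathcal N\setminus\mathcal H$ can play as follows.

- It runs the forgery with "the true results are clear" in place of "the slot is idle."
- It feeds the altered results to $\sigma'$ and sends what $\sigma'$ prescribes. The members of $\mathcal H'\setminus\mathcal H$ act as honest SUs holding those results.
- In an unforged slot it transmits as $\sigma'$ does. In a forged slot it always transmits.
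- After a forged slot, it continues only if the announcement was $\mathtt{wait}$, $\sigma'$ chose to wait, and no collision occurred. Otherwise it behaves honestly from the next slot onward.

Given the entire past, each slot of this real play has expected waste at most $2\bar X$. This is immediate once the simulation has been abandoned. While it continues, the history fed to $\sigma'$ has positive probability under $\sigma'$, by full support. Unforged outcomes therefore contribute at most $\bar X$, by (3). Forged outcomes contribute at most $NC_b+cP_1^N(\text{clear})\le\bar X$.

Couple the real and virtual plays by using the same original states, results and coins. Let $\tau$ be the first slot $t<n$, before termination, in which one of the following occurs:

- the true results are clear in a busy slot, or not clear in an idle slot;
- the slot is forged and someone transmits in the virtual play.

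The second event causes a virtual collision. Since $\delta^t\ge1/e$ for $t\le T-1$, Lemma 1 and Markov's inequality give
$$\Pr(\tau<\infty)\le Te^{-\gamma_1N}+eX^v/c.$$

Before $\tau$, the two plays have the same waste, and the real play also steals every forged slot. The real waste in slot $\tau$ is at most $B+c\,\mathbf 1\{\text{busy and clear}\}$. The real strategy therefore satisfies
$$X\le X^v+3T\bar X\Pr(\tau<\infty)+Te^{-\gamma_1N},$$
$$S\ge S^v+\Phi-T\Pr(\tau<\infty).$$
A best response does at least as well. Finally, $c\ge e^{NE}$, while $g$, $T$ and $\bar X$ are $O(e^{\gamma N})$. The claim follows for small $\gamma$. ∎

### B. Proof of Lemma 2

Consider only slots $t<\bar T$, and note that $\bar T\le NT$. We require three properties of the true results.

- **E1.** They are clear exactly in the idle slots.
- **E2.** For $1\le k\le K$ and any $k$ busy slots, at most $(1+\eta/2)p_1^kH$ honest SUs sense 0 in all of them. For any $k$ idle slots, at least $(1-\eta/4)p_0^kH$ do.
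- **E3.** For any $a\ge H_0$ honest SUs and any $k_a=\lceil\Delta^{-2}\ln(eH/a)\rceil$ busy slots, the fraction of 0's is less than $p_1+\Delta$. In each idle slot, the fraction of 0's among all honest SUs is at least $p_0-\Delta=p_1+\Delta$.

By Lemma 1, **E1** fails with probability at most $\bar Te^{-\gamma_1N}$. By Chernoff's bounds, **E2** fails with probability at most $2K\bar T^Ke^{-\eta^2p_1^KH/32}$. By Hoeffding's inequality, **E3** fails with probability at most
$$\bar Te^{-2\Delta^2H}+\sum_{H_0\le a\le H}\Big(\frac{eH}a\Big)^a\bar T^{k_a}e^{-2\Delta^2ak_a}\le\bar Te^{-2\Delta^2H}+\sum_{H_0\le a\le H}\big(\bar Te^{-\Delta^2a}\big)^{k_a}.$$
All three bounds are $O((NT)^{-10})$ for large $K_1$ and small $\gamma$. Assume now that the three properties hold.

For part 1, **E1** shows that the flagged slots are the busy ones. Then **E2** and **E3** rule out both tests.

For part 2, put $d=j-i$, so that $H/u>r^{d+1}$. Suppose first that $d<K$ and that $k=d+1$ idle slots have been flagged. The number of members of $\mathcal U$ reporting 0 in all of them is at least
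$$(1-\eta/4)p_0^kH>(1-\eta/4)(1+\eta)^kp_1^ku\ge(1+\eta/2)p_1^ku.$$
The first test fires. Hence at most $d\le\kappa(d)$ idle slots are flagged before the slot of the alarm.

Suppose next that $d\ge K$. By **E3**, the second test fires on the set $\mathcal H$ once $\lceil\Delta^{-2}\ln(eu/H)\rceil$ idle slots have been flagged. The number flagged earlier is less than $\Delta^{-2}\ln(eu/H)$, which is at most $\kappa(d)$ by (5). ∎

### C. Proof of Theorem 2

We treat all three parts together, setting $\phi=0$ when there is no quota. Put $\zeta=(NT)^{-5}$. Take $K_2\ge2F_0/P_I$, so that the granting probability is at most $1/2$. For small $\gamma$ we have $H_0\le N/2$ and $\phi\le2\le c/2$.

The entry fee is $O(1)$ and the quota fine is $O(\ell)$, so together they are at most $N$ shares. With the alarm, the fine is at most $2N$ shares. Moreover, $\mathtt{go}$ requires clear reports, and $P_1^N(\text{clear})\le1/C_p$. Hence the mechanism has cap 2.

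*1) Full declaration.* Suppose all attackers declare, report truthfully, and use the granted slots. By Lemma 1, fusion errors contribute $O(\zeta)$ to the waste, and $S\ge W_j(1-e^{-\gamma_1N})$. Alarms contribute $O(\zeta)$ by Lemma 2, or nothing if $H<H_0$.

For the quota, $b_s$ is the indicator of a busy slot for all $s<\bar T$, except with probability $O((NT)^{-10})$. For a sum $\Sigma$ of at most $\bar T$ centered busy indicators, Hoeffding's inequality gives
$$\mathbb E(z+\Sigma)^+\le z+\bar Te^{-2z^2/\bar T}.$$
So the quota costs at most $\phi z+O(\zeta)$. Every best response consequently satisfies
$$X-gS\le F_j-gW_j+\phi z+O(\zeta).\tag{6}$$
If $M=0$, the same calculation bounds the loss by $F_0+\phi z+O(\zeta)$. From now on let $M\ge1$.

*2) An arbitrary strategy.* A randomized best response uses only optimal declarations, so we may fix the declaration and its class $i$. Let $V$ be the expected discounted number of idle flagged slots. Let $A$ be the expected discounted number of slots with an alarm fine. Every stolen slot is granted or flagged, so
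$$S\le W_i+V.\tag{7}$$

We also claim that
$$X\ge F_i+\phi z+\phi V+NA-O(\zeta).\tag{8}$$
This is immediate if $\phi=0$. Otherwise, drop the positive part in the quota and exchange the order of summation. The discounted quota fines are at least
$$\phi(1-\delta^{\bar T})z+\phi\sum_{s<\bar T}(\delta^s-\delta^{\bar T})(b_s-1+P_I).$$
Here $\delta^{\bar T}\le(NT)^{-10}$, and
$$\mathbb E(b_s-1+P_I)=\Pr(\text{idle, flagged})-\Pr(\text{busy, unflagged}).$$
A busy unflagged slot has expected collision cost at least $c/2\ge\phi$. This offsets the negative term and proves (8).

*3) The reward for declaring.* With $d=j-i$, both fee schedules satisfy
$$F_i-F_j+g(W_j-W_i)\ge(1+\eta)\,g\,\kappa(d).\tag{9}$$
Both sides vanish when $d=0$, so let $d\ge1$. For the amnesty, the left side equals $(1+\eta)(1+g)r^j\kappa(d)$, and $(1+g)r^j\ge(1+g)H/N=g$. For the strict amnesty, it is at least $(1+\eta)\kappa(d)\,r^j/(1-r^j)$, and $r^j/(1-r^j)\ge g$.

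*4) The case $H\ge H_0$.* Lemma 2 gives $V\le\kappa(d)+A+O((NT)^{-9})$. Together with (7) and (8), this yields
$$X-gS\ge F_i-gW_i-g\kappa(d)+\phi z+(N-g)A-O(\zeta).$$
Compare this with (6), and use (9) and $g\le N-1$. Every best response satisfies
$$\eta g\kappa(d)+A=O(\zeta).$$
Since $g\ge1/N$, this forces $d=0$ for large $N$. It follows that $V=O(\zeta)$.

*5) The case $H<H_0$, with the quota.* Now $g\le\phi/2$. Inequalities (7)–(9) give
$$X-gS\ge F_j-gW_j+\phi z+\phi V/2-O(\zeta).$$
By (6), $V=O(\zeta/\phi)=O(N\zeta)$.

*6) The loss.* In both cases $S\le W_j+O(N\zeta)$. By (6),
$$X+S=(X-gS)+(1+g)S\le F_j+W_j+\phi z+O(N^2\zeta).$$
We have $F_j+W_j\le F_0$ and $\phi z=O(\sqrt T\ell^2/N)$. As $\eta\to0$, the fee $F_0$ tends to $L^*$ for the amnesty and to $L^\circ$ for the strict amnesty. This proves the three bounds.

Assumption **A2** and the lower bound on $T$ were used only for grants and the quota. Part (c) involves neither. ∎

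### D. Proof of Theorem 3

Put $g_j=q^j/(1-q^j)$. Choose $J$ such that $\sum_{j>J}g_j<\varepsilon/3$, and let $\alpha=\min\{q^J/2,\ \varepsilon/(3L^\circ)\}$. We then choose, in this order, a small $\eta<\min\{1,g_J\}$, a large integer $m$, a large $T_0$ and a small $\gamma$.

*1) A random chain of coalitions.* Let $\mathcal H_0=\mathcal N$. For $1\le j\le J$, form $\mathcal H_j$ by keeping each member of $\mathcal H_{j-1}$ independently with probability $q$. Call $\mathcal H_j$ *typical* if it is proper, has at least $\alpha N$ members, and its ratio $g$ is within $\eta$ of $g_j$. It is atypical with exponentially small probability. Write
$$X_j=\mathbb EX_{\mathcal H_j},\qquad S_j=\mathbb ES_{\mathcal H_j},\qquad L_j=X_j+S_j.$$
By (3), atypical sets contribute at most $\eta$ to $L_j$ when $\gamma$ is small.

For (a), let $L$ be the largest loss over sets with $H\ge\alpha N$. We may assume $L\le L^*$, and we have $L_j\le L+\eta$.

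For (b), we may assume $X_0\le L^\circ$. Honest behavior is available to every coalition, so $X_{\mathcal H}\le X_0+gS_{\mathcal H}$.

In either case, all $L_j$ are bounded by a constant that depends only on $q$.

*2) Hiding one forged slot.* Fix $j\ge1$. Put $\lambda=P_I/(1-P_I)$ and $n=\lceil2m/P_I\rceil$. Let $I_t$ be the number of virtual idle slots before $t$, and define
$$Z_t=1+\frac{\lambda(t-I_t)-I_t}m.$$
Let $\nu$ be the first $t$ at which $t=n$, or $I_t=m$, or $|Z_t-1|>\eta$, or sensing has been terminated. For large $m$, we have $|Z_\nu-1|\le2\eta$.

Use the following forgery for $\mathcal H_j\subseteq\mathcal H_{j-1}$. Draw $R$ uniformly from $\{1,\dots,m\}$, and forge the $R$th idle slot if it occurs before $\nu$. In that slot, the members of $\mathcal H_{j-1}\setminus\mathcal H_j$ draw their results independently from $Q$. The SUs outside $\mathcal H_{j-1}$ draw theirs independently from $P_1$.

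Condition on $\mathcal H_{j-1}$ and average over $\mathcal H_j$. The set $\mathcal H_j$ affects the virtual play only through the forged vector, whose law is $P_1^N$ by (2). We can therefore compute the density of the virtual play with respect to the ordinary play of $\sigma_{\mathcal H_{j-1}}$. A given path can arise in two ways.

- No slot is forged. This requires $R>I_\nu$, and contributes $1-I_\nu/m$.
- One of its $\nu-I_\nu$ busy slots $t<\nu$ is forged. This requires $R=I_t+1$ and a true state that is idle rather than busy. Each such slot contributes $\lambda/m$.

The density is thus exactly $Z_\nu$. Waste and theft are nonnegative, so
$$\mathbb EX^v\le(1+2\eta)X_{j-1},\qquad\mathbb ES^v\ge(1-2\eta)S_{j-1}.\tag{10}$$

The probability that no slot is forged is $\mathbb E(1-I_\nu/m)\le\Pr(I_\nu<m)$, computed under the ordinary play. There are three ways to stop with $I_\nu<m$.

- Chebyshev's inequality gives $\Pr(I_n<m)=O(1/m)$.
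- Under the ordinary play, $Z_t$ has independent centered increments of variance $\lambda/m^2$. Kolmogorov's inequality gives $\Pr(\max_{t\le n}|Z_t-1|>\eta)\le n\lambda/(m\eta)^2$.
- By (4), termination before slot $n$ has average probability at most $2L_{j-1}/(P_I\delta^nT)$.

Choosing $m$ and then $T_0$ large makes these probabilities small and $\delta^n$ close to 1. Hence $\mathbb E\Phi\ge1-\eta$.

*3) The incentive inequality.* For typical $\mathcal H_j$, Proposition 1 gives
$$X_{\mathcal H_j}-(g_j+\eta)S_{\mathcal H_j}\le X^v-(g_j-\eta)(S^v+\Phi)+e^{-\gamma_2N}(1+X^v).$$
For atypical sets this fails by at most $\bar X+g_jT$, which is negligible in expectation for small $\gamma$. Taking expectations and using (10), we obtain
$$X_{j-1}-X_j\ge g_j(1+S_{j-1}-S_j)-O(\eta).\tag{11}$$

*4) Summing along the chain.* For (b), we have $S_j\le\alpha+\eta$. Summing (11) and using $X_J\ge0$ gives
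$$X_0\ge(1-\alpha)\sum_{j=1}^Jg_j-O(J\eta)\ge L^\circ-\varepsilon.$$

For (a), add $g_j(X_{j-1}-X_j)$ to both sides of (11) and divide by $1+g_j$. Since $g_j/(1+g_j)=q^j$,
$$X_{j-1}-X_j\ge q^j(1+L_{j-1}-L_j)-O(\eta).$$
Sum over $j$, using $X_0=L_0$ and $X_J\ge0$:
$$L_0\ge\sum_{j=1}^Jq^j+qL_0-\sum_{j=1}^{J-1}(q^j-q^{j+1})L_j-q^JL_J-O(J\eta).$$
The weights on $L_1,\dots,L_J$ add up to $q$. Since $L_0\le L$ and $L_j\le L+\eta$,
$$L\ge(1-q)L_0+qL\ge\sum_{j=1}^Jq^j-O(J\eta)\ge L^*-\varepsilon.\qquad∎$$

### E. Proof of Theorem 4

Take $\mathcal H=\{1\}$ and $\mathcal H'=\mathcal N$, and let $L$ be the larger of their two losses. We may assume $L\le\sqrt T$. With $\lambda=P_I/(1-P_I)$, put
$$n=\lfloor T\rfloor,\qquad\beta=\max\{1,\lambda/q\},\qquad p=\frac1{5\beta\sqrt T}.$$
Let $\xi_t=-1$ if virtual slot $t$ is idle. If it is busy, let $\xi_t=\lambda P_0(D_1)/P_1(D_1)$, where $D_1$ is the result of SU 1 in that slot. Set $Z_t=\prod_{s<t}(1+p\xi_s)$. Let $\nu$ be the first $t$ at which $t=n$, or $Z_t>2$, or sensing has been terminated.

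Forge each idle slot $t<\nu$ independently with probability $p$, drawing the attackers' results from $P_1$. Each slot $t<\nu$ multiplies the density of the virtual play by $1+p\xi_t$. Its density with respect to honest play is therefore $Z_\nu<3$. In particular, $X^v\le3L$.

Under honest play, the $\xi_t$ are independent, centered, and bounded by $\beta$ in absolute value. Doob's inequality gives
$$\Pr\Big(\max_{t\le n}Z_t>2\Big)\le\mathbb E(Z_n-1)^2\le(1+p^2\beta^2)^n-1\le e^{1/25}-1<0.05.$$
By (4), termination before slot $n$ has probability at most $0.05$ for large $T$. So $\nu<n$ has probability at most $0.3$ in the virtual play. It follows that
$$\Phi\ge0.7\,e^{-1}pP_In\ge a_1\sqrt T$$
for a constant $a_1>0$.

Proposition 1, with $g=1/(N-1)$, now gives
$$-gL\le X_{\mathcal H}-gS_{\mathcal H}\le3L-ga_1\sqrt T+e^{-\gamma_2N}(1+3L).$$
Thus $7L\ge a_1\sqrt T/N-e^{-\gamma_2N}$, which proves the theorem for small $\gamma$. ∎
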